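# Kolmogorov–Arnold representations of permutation invariant/equivariant functions with a bounded number of free functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a finite group can permute the summands of a Kolmogorov–Arnold representation, as it permutes the neurons of an equivariant layer. For every $G\le S_n$, we represent all continuous $G$-invariant functions of $n$ variables exactly by $2n+1$ summands which form two copies of the permutation action and one fixed point. The number of summands is optimal, and for transitive $G$ only three inner functions are free. For $S_n$ acting on $n$ points of $\mathbb R^d$, we also keep the additive form of Kolmogorov's inner functions: every continuous invariant function is
$$\sum_{j,l}\rho\Big(\sum_m\phi(x_j,x_m),\ \sum_m\phi(x_l,x_m)\Big),$$
where $\phi$ is a fixed map with $O(d)$ components. Hence the number of univariate functions needed for a symmetric function is bounded independently of $n$. Both theorems have equivariant versions.

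## 1 Introduction

Neural networks for sets and graphs share their weights along the orbits of a group, and so have far fewer free parameters than unconstrained networks. Sannai, Takai and Cordonnier (2019) showed that this economy is compatible with universal approximation. They obtain an equivariant map from copies of one network that is invariant under a stabilizer, and they count the parameters when each hidden layer is a union of permutation actions.

Their argument for $S_n$ starts from an exact formula of Zaheer et al. (2017),
$$f(x)=\rho\Big(\sum_m\phi(x_m)\Big),\qquad \phi(t)=(1,t,\dots,t^n),$$
which they regard as a symmetric form of the Kolmogorov–Arnold theorem. In this formula the economy is missing. The group acts trivially on the $n+1$ sums, so their number grows with $n$, just as the number $2n+1$ of Kolmogorov's summands does. This suggests the following question.

> *Can the summands of an exact representation be permuted by the group, so that only a bounded number of them are free?*

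The difficulty comes from inputs with equal coordinates. Kolmogorov's proof is a majority vote: at each point and each scale, at most $n$ of the $2n+1$ summands are out of control. Suppose that $S_n$ permutes the summands as two copies of $\{1,\dots,n\}$ and one fixed point. At $x=(a,\dots,a,b)$ there are only five different summands, with multiplicities $n-1,n-1,1,1,1$. Such inputs form a two-dimensional family, so two of the five can be out of control together, and these two may hold almost all the votes.

We overcome this in two ways. In the first, the summands come in pairs which cancel wherever they carry no information. In the second, we compute weights from the input so that repeated summands do not gain extra votes.

### 1.1 Contributions

- We prove a Kolmogorov–Arnold theorem for every finite group, with summands permuted as $Y\sqcup Y\sqcup\{0\}$, and we determine the $G$-sets $Y$ for which it holds (Theorem 2.1). For permutation groups this gives the optimal number $2n+1$ of summands.
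- For $S_n$, we give an exact formula built from sums over pairs, with a fixed inner map whose dimension does not depend on $n$ (Theorem 2.2).
- We deduce that a bounded number of univariate functions, only one of which depends on the target, represents every continuous permutation invariant or equivariant map (Corollary 2.2).

### 1.2 Related works

Ostrand (1965) extended the theorem of Kolmogorov (1957) to compact metric spaces. Applied to an $n$-dimensional orbit space, it gives $2n+1$ invariant inner functions, all of them free. Sternfeld (1985) and Levin (1990) showed that $2n+1$ cannot be lowered. Alesiani et al. (2025) propose Kolmogorov–Arnold formulas for orthogonal and permutation symmetries. Gutman, Levin and Meyerovitch (2023) prove equivariant embedding theorems, which concern the separation of points and not additive representation. We know of no earlier theorem in which the optimal number of summands falls into boundedly many orbits.

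For $\rho(\sum_m\phi(x_m))$ on $n$ points of $\mathbb R^d$, a latent dimension of $2nd+1$ suffices (Dym and Gortler, 2025). It must be at least $n$ (Wagstaff et al., 2022) and at least $d(n-1)$ (Syed, Nambiar and Siegel, 2026). The last paper also shows that one global pooling over $k$-tuples needs a dimension growing with $n$, and at least $nd$ if $\phi$ is fixed. Furuya, de Hoop and Peyré (2024) obtain an embedding dimension independent of $n$ for transformers, but their result is approximate and the depth depends on the accuracy. Theorem 2.2 is exact, has fixed depth, and uses an inner map independent of the target.

We borrow the category method from Kahane (1975), and the dual formulation by measures from Sternfeld (1985). The device of attaching small branches to a one-dimensional image comes from the theory of maps into dendrites (Bowers, 1985; Sternfeld, 1993). The new ingredients are the realization of such branches by pairs of real summands (Lemma 3.2) and the weights of Lemma 4.2.

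## 2 Preliminaries and main results

We write $I=[0,1]$, $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The norm of a function is its supremum norm. A finite group $G$ acting on a finite set $X$ acts on $\mathbb R^X$ by $(gh)_q=h_{g^{-1}q}$. For a subgroup $H$, the number of $H$-orbits on $X$ is $|X/H|$.

Let $V$ be a finite-dimensional real representation of $G$, which we may assume orthogonal. Let $V^H$ be the subspace fixed by $H$, and let $K\subset V$ be compact and $G$-stable.

**Definition 2.1.** A *Kolmogorov–Arnold layer on $K$ indexed by $X$* is a continuous equivariant map $h\colon K\to\mathbb R^X$ such that every continuous invariant $f\colon K\to\mathbb R$ can be written as
$$f(x)=\sum_{q\in X}\Phi_q(h_q(x))$$
with continuous $\Phi_q\colon\mathbb R\to\mathbb R$.

Since $h_{gq}(x)=h_q(g^{-1}x)$, only $|X/G|$ of the inner functions $h_q$ are free. Averaging over $G$ shows that the same number of outer functions suffices.

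We recall a lower bound.

**Proposition 2.1 (Sternfeld, 1985).** *Let $B$ be a compact metric space of dimension $k\ge2$, and let $g_1,\dots,g_N\in C(B)$. If every element of $C(B)$ has the form $\sum_q\Phi_q\circ g_q$ with continuous $\Phi_q$, then $N\ge 2k+1$.*

Our first main result is the following.

**Theorem 2.1 (permuted summands).** *Let $Y$ be a nonempty finite $G$-set such that*
$$\dim V^H\le |Y/H|\quad\text{whenever $H$ is the stabilizer of a vector of $V$.}\tag{1}$$
*Then there are continuous equivariant maps $u,v\colon K\to\mathbb R^Y$ and a continuous invariant function $w\colon K\to\mathbb R$ such that every continuous invariant $f\colon K\to\mathbb R$ is*
$$f(x)=\Phi(w(x))+\sum_{y\in Y}\big(\Psi(u_y(x))-\Psi(v_y(x))\big)\tag{2}$$
*for some continuous $\Phi,\Psi\colon\mathbb R\to\mathbb R$.*

*Conversely, if $K$ is a neighborhood of $0$ and has a Kolmogorov–Arnold layer indexed by $Y\sqcup Y\sqcup\{0\}$, then (1) holds.*

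**Example 2.1.** Condition (1) holds with equality for $V=\mathbb R^Y$. This covers tensors and tuples of vectors. For weighted graphs on $n$ vertices, $Y$ is the set of unordered pairs and $S_n$ is transitive on it. Thus (2) has three free inner functions for every $n$.

**Corollary 2.1.** *Let $G\le S_n$ act on $I^n$, where $n\ge2$.*

1. *There is a Kolmogorov–Arnold layer with values in $\mathbb R^n\oplus\mathbb R^n\oplus\mathbb R$. No Kolmogorov–Arnold layer has fewer than $2n+1$ summands.*
2. *If $G$ is transitive, there are continuous equivariant maps $u,v\colon I^n\to\mathbb R^{[n]\times[n]}$ and $w\colon I^n\to\mathbb R^n$ such that every continuous equivariant $F\colon I^n\to\mathbb R^n$ is*
$$F_i(x)=\Phi(w_i(x))+\sum_{j=1}^n\big(\Psi(u_{ij}(x))-\Psi(v_{ij}(x))\big)$$
*for some continuous $\Phi,\Psi$.*

For $G=S_n$, the diagonal action on $[n]\times[n]$ is the induced action "$\ast$" of Sannai et al. (2019), after the relabeling $(i,j)\mapsto((1\ j)i,j)$.

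As in Ostrand's theorem, the inner functions in Theorem 2.1 depend on all the variables in an unrestricted way. Our second main result gives them an additive form when the group is $S_n$. Let $S_n$ permute the points of $x=(x_1,\dots,x_n)\in\Omega=(I^d)^n$.

**Theorem 2.2 (dimension-free representation).** *For all $n$ and $d$ there is a continuous map $\phi\colon I^d\times I^d\to\mathbb R^c$, with $c=592d$, which has the following properties. Put*
$$h_j(x)=\sum_{m=1}^n\phi(x_j,x_m).$$

1. *Every continuous invariant $f\colon\Omega\to\mathbb R$ is $f(x)=\sum_{j,l=1}^n\rho(h_j(x),h_l(x))$ for some continuous $\rho$.*
2. *Every continuous equivariant $F\colon\Omega\to\mathbb R^n$ is $F_i(x)=\sum_{j,l=1}^n\rho(x_i,h_j(x),h_l(x))$ for some continuous $\rho$.*

*Part 1 is impossible with $c<d$.*

We have not optimized the constant.

**Corollary 2.2.** *Every continuous invariant function or equivariant map on $\Omega$ is computed exactly by a network with four hidden layers, equivariant linear maps, and $O(d^2)$ channels, each carrying one continuous univariate activation. The layers are tensors of order $2$ in the invariant case and of order at most $3$ in the equivariant case. The implied constant is absolute. All channels of the last hidden layer have the same activation, and nothing else depends on the target.*

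## 3 Finite group case

We divide the proof of Theorem 2.1 into four steps.

1. We identify equivariant layers with functions on an orbit space.
2. We choose small disjoint cells in this space so that every input has a summand lying in a cell.
3. We perturb $(u,v)$ so that $\Psi(u)-\Psi(v)$ is a prescribed bump around each cell and vanishes elsewhere.
4. We apply the Baire category theorem and iterate.

**Step 1.** Put $n=|Y|$ and $X=Y\sqcup\{0\}$, where $G$ fixes $0$. Give $X\times K$ the invariant metric $|x-x'|+\mathbf 1_{y\ne y'}$, and let
$$Z=(X\times K)/G=Z_0\sqcup Z_1,\qquad Z_0=(\{0\}\times K)/G,\quad Z_1=(Y\times K)/G,$$
with the quotient metric. Continuous equivariant maps $u\colon K\to\mathbb R^Y$ correspond to elements of $C(Z_1)$ through $u_y(x)=u([y,x])$. This is the correspondence of Sannai et al. between equivariant maps and stabilizer-invariant functions. Invariant functions correspond to elements of $C(Z_0)$. We also regard an invariant $f$ as a function on $Z$, by $f([y,x])=f(x)$.

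**Step 2.** Condition (1) is used only in the next lemma, which is proved in Appendix A.

**Lemma 3.1.** *For every $\varepsilon>0$ there are finitely many pairwise disjoint compact subsets of $Z$, called cells, of diameter less than $\varepsilon$, such that for every $x\in K$ some $[y,x]$ with $y\in X$ lies in a cell.*

**Step 3.** For a positive integer $M$, let $\pi_M(t)$ be the distance from $t$ to $\frac1M\mathbb Z$, and put
$$\Gamma_M=\{(s,t):\pi_M(s)=\pi_M(t)\}=\{(s,t): s+t\in\tfrac1M\mathbb Z\ \text{ or }\ s-t\in\tfrac1M\mathbb Z\}.$$
This is a square grid of lines with slopes $\pm1$. Its edges have length $1/(\sqrt2M)$, and its vertices are its points with $\pi_M(s)\in\{0,\frac1{2M}\}$. If $M$ divides $M'$, then $\Gamma_M\subset\Gamma_{M'}$.

Let $\mathcal H$ be the closure in $C(Z_1,\mathbb R^2)$ of the set of maps whose image lies in some $\Gamma_M$. Then $\mathcal H\times C(Z_0)$ is a nonempty complete metric space.

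**Lemma 3.2.** *Let $f$ be continuous and invariant with $\|f\|\le1$. Let $\mathcal U_f$ be the set of $((u,v),w)\in\mathcal H\times C(Z_0)$ for which there are continuous $\Phi,\Psi\colon\mathbb R\to[-1,1]$ with*
$$\Big\|f-\frac1{2n}\Phi(w)-\frac1n\sum_{y\in Y}\big(\Psi(u_y)-\Psi(v_y)\big)\Big\|<1-\frac1{4n}.\tag{3}$$
*Then $\mathcal U_f$ is open and dense.*

*Proof.* Openness follows from the uniform continuity of $\Phi$ and $\Psi$ on bounded sets.

For density, take $h\colon Z_1\to\Gamma_M$, $w_0\in C(Z_0)$ and $0<\eta<\min(\frac1{4M},\frac1{8n})$. Choose $\varepsilon<1/3$ so that $h$, $w_0$ and $f$ oscillate by less than $\eta$ on sets of diameter less than $3\varepsilon$. Take the cells of Lemma 3.1. Each lies in $Z_0$ or in $Z_1$. For each cell $C$, let $f_C$ be a value of $f$ on $C$.

By the Tietze theorem there is $w$ with $\|w-w_0\|\le2\eta$ which is constant on each cell in $Z_0$, with different constants on different cells. Choose $\Phi$ so that $\Phi(w)=f_C$ on each such cell.

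For the cells in $Z_1$, choose open sets $C\subset U_C\subset\overline{U_C}\subset U'_C$, with the $U'_C$ pairwise disjoint and of diameter less than $3\varepsilon$. The set $h(U'_C)$ lies in the intersection $T_C$ of $\Gamma_M$ with a disc of radius $\eta$ centered on $\Gamma_M$. Since $\eta<\frac1{4M}$, the set $T_C$ is a segment or a cross, and hence is contractible.

Choose points $p_C\in T_C$ which have rational coordinates and are not vertices. Let $s_C\in(0,\frac1{2M})$ be the common value of $\pi_M$ at the two coordinates of $p_C$. We choose the points so that the $s_C$ are distinct.

Now contract $T_C$ to $p_C$, using as the time of the contraction a continuous function which is $1$ on $\overline{U_C}$ and is supported in $U'_C$. This changes $h$ into a continuous map $h_1\colon Z_1\to\Gamma_M$ with $\|h_1-h\|\le2\eta$ and $h_1=p_C$ on $\overline{U_C}$.

Next we attach a branch at each $p_C$. Choose $r\in(0,\eta)$ so that the intervals $[s_C-2r,s_C+2r]$ are disjoint and lie in $(0,\frac1{2M})$. There is $e_C\in\{\pm1\}^2$ such that $\pi_M$ sends the two coordinates of $p_C+\tau e_C$ to $s_C+\tau$ and $s_C-\tau$, for $0\le\tau\le r$. Let $\theta_C\colon Z_1\to[0,1]$ be continuous, equal to $1$ on $C$ and to $0$ outside $U_C$. Put
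$$(u,v)=h_1+r\sum_C\theta_Ce_C .$$
This map is within $4\eta$ of $h$. Each branch lies on a line of slope $\pm1$ through a rational point, so the image lies in $\Gamma_{M'}$ for some multiple $M'$ of $M$. Thus $(u,v)\in\mathcal H$.

Let $\beta\colon\mathbb R\to[-1,1]$ vanish outside the intervals $(s_C,s_C+2r)$, equal $f_C$ at $s_C+r$, and be linear on both halves of each interval. Put $\Psi=\beta\circ\pi_M$. Outside $\bigcup_C U_C$, the point $(u,v)$ lies on $\Gamma_M$, so $\Psi(u)=\Psi(v)$. On $U_C$ we have $\Psi(u)=f_C\theta_C$ and $\Psi(v)=0$. Hence
$$\Psi(u)-\Psi(v)=\sum_Cf_C\theta_C\quad\text{on }Z_1 .$$

Fix $x\in K$, and put $t=\frac1n\sum_{y\in Y}\sum_C\theta_C([y,x])\in[0,1]$. The normalized sum over $Y$ in (3) differs from $tf(x)$ by at most $\eta$. There are two cases.

- If $[y,x]$ lies in a cell for some $y\in Y$, then $t\ge1/n$. The error in (3) is at most $1-t+\frac1{2n}+\eta\le1-\frac1{2n}+\eta$.
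- Otherwise $[0,x]$ lies in a cell, so $|\Phi(w(x))-f(x)|\le\eta$. The error is at most $|1-t-\frac1{2n}|+2\eta\le1-\frac1{2n}+2\eta$.

Both bounds are less than $1-\frac1{4n}$. Since $\eta$ can be arbitrarily small, $\mathcal U_f$ is dense. ∎

**Step 4.** *Proof of Theorem 2.1.* By the Baire category theorem, some $((u,v),w)$ belongs to $\mathcal U_f$ for all $f$ in a countable dense subset of the unit ball of $C(Z_0)$. By scaling, every continuous invariant $f$ is then within $(1-\frac1{8n})\|f\|$ of an expression of the form (2) with $\|\Phi\|,\|\Psi\|\le\|f\|$. Apply this repeatedly to the remainder. The outer functions form uniformly convergent series, and their sums give (2).

For the converse, consider a Kolmogorov–Arnold layer indexed by any $G$-set $X'$. Let $x$ be an interior point of $K$ with stabilizer $H$, and suppose that $k=\dim V^H\ge2$. Choose a closed ball $B$ of $V^H$ around $x$, so small that $B\subset K$ and $gB\cap B=\emptyset$ for $g\notin H$. Then $B$ embeds in $K/G$, so every continuous function on $B$ extends to an invariant function on $K$. On $B$, inner functions in the same $H$-orbit coincide. Proposition 2.1 therefore gives
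$$|X'/H|\ge2\dim V^H+1.\tag{4}$$
If $K$ is a neighborhood of $0$, every stabilizer occurs at an interior point. Taking $X'=Y\sqcup Y\sqcup\{0\}$ gives (1) when $\dim V^H\ge2$. The other cases of (1) hold because $Y\neq\emptyset$. ∎

*Proof of Corollary 2.1.* For part 1, take $Y=[n]$ in Theorem 2.1, and apply (4) at an interior point with distinct coordinates.

For part 2, apply Theorem 2.1 to the stabilizer $G_1$ of $1$, obtaining $u,v,w$. Choose $\tau_i\in G$ with $\tau_i(i)=1$, and put
$$u_{ij}(x)=u_{\tau_i(j)}(\tau_ix),\qquad v_{ij}(x)=v_{\tau_i(j)}(\tau_ix),\qquad w_i(x)=w(\tau_ix).$$
These do not depend on the choice of $\tau_i$, so they are $G$-equivariant. The function $F_1$ is $G_1$-invariant and $F_i(x)=F_1(\tau_ix)$. Representing $F_1$ by (2) proves the claim. ∎

## 4 Dimension reduction

We now prove Theorem 2.2. The branches of Section 3 are not additive in the points, so we return to a majority vote. There are again four steps.

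1. We reduce both parts to an invariant function with a parameter.
2. We give each distinct coordinate value its own Kolmogorov grids.
3. We construct weights which compensate for repeated values.
4. We obtain a pointwise estimate and make it exact by duality.

**Step 1.** It suffices to represent every continuous $f\colon I^d\times\Omega\to\mathbb R$ which is invariant in its second argument as
$$f(y,x)=\sum_{j,l}\rho(y,h_j(x),h_l(x)).\tag{5}$$
Part 1 follows by fixing $y$. For part 2, define $f(x_i,x)=F_i(x)$ on the union of the $n$ closed sets $\{y=x_i\}$. This is consistent, because $x_i=x_j$ implies $F_i(x)=F_j(x)$. Extend $f$ by the Tietze theorem and average it over $S_n$. The average still satisfies $f(x_i,x)=F_i(x)$.

**Step 2.** Call $(a,t)\in[d]\times I$ a *value* of $x$ if $x_{j,a}=t$ for some $j$. Let $\kappa(x)$ be the number of values. Say that $x$ is *$s$-separated* if distinct values with the same $a$ differ by at least $1/s$. The next lemma is proved in Appendix B.

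**Lemma 4.1.** *For every $Q$ there are continuous functions $\psi_{a,q}\colon I\times I^d\to\mathbb R$, for $a\in[d]$ and $q\in[Q]$, with the following property. Put*
$$z_{a,q}(t,x)=\sum_m\psi_{a,q}(t,x_m).$$
*For every $f$ as in Step 1 with $\|f\|\le1$ and every $s\in\mathbb N$, there are continuous $\Phi^s_{a,q}\colon I^d\times\mathbb R\to[-1,1]$ such that, if $x$ is $s$-separated, then*
$$\sup_y|\Phi^s_{a,q}(y,z_{a,q}(t,x))-f(y,x)|\le1/s\tag{6}$$
*for all but at most $\kappa(x)$ of the $Q\kappa(x)$ triples $(a,t,q)$ with $(a,t)$ a value of $x$.*

**Step 3.** A sum over $j$ counts each value with its multiplicity. We correct this using six additive features. For $u\in I^n$ and exponents $\alpha_1,\alpha_2,\alpha_3\in(0,1]$, put
$$A_j^{p,\pm}=\sum_m\big(\pm(u_j-u_m)\big)_+^{\alpha_p},\qquad 
M^p_{jl}=\frac{A_l^{p,\pm}-A_j^{p,\pm}}{|u_l-u_j|^{\alpha_p}}\quad(u_j\ne u_l),$$
where the sign in $M^p_{jl}$ is that of $u_l-u_j$. Define
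$$R_{jl}=\sum_{p=1}^3\frac1{M^p_{jl}\,(M^p_{jl}+M^p_{lj})}\quad(u_j\ne u_l),\qquad R_{jl}=0\quad(u_j=u_l),$$
and $\omega_j(u)=\sum_l(n^{-2}+R_{jl})$. The key estimate is proved in Appendix C.

**Lemma 4.2.** *We always have $M^p_{jl}\ge1$. The exponents can be chosen, depending only on $n$, so that for every $u\in I^n$:*

1. *$\sum_{j:\,u_j=t}\omega_j(u)\le73$ for every $t$;*
2. *$\sum_j\omega_j(u)\ge k/4$, where $k$ is the number of distinct entries of $u$.*

**Step 4.** *Proof of Theorem 2.2.* Take $Q=585$. For each $a\in[d]$, give $\phi(\xi,\xi')$ the $1+6+585$ components
$$\xi_a/n,\qquad \big(\pm(\xi_a-\xi'_a)\big)_+^{\alpha_p}\quad(p=1,2,3),\qquad \psi_{a,q}(\xi_a,\xi')\quad(q\in[Q]).$$
Thus $h_j$ consists of $x_j$, the features $A_j^{p,\pm}$ of each coordinate, and the numbers $z_{a,q}(x_{j,a},x)$.

Let $\mathcal X=I^d\times(\Omega/S_n)$, and let $\mathcal Y$ be the compact set of all triples $(y,h_j(x),h_l(x))$. The right side of (5) defines a bounded linear operator $T\colon C(\mathcal Y)\to C(\mathcal X)$. We show that $T$ is onto.

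Let $\|f\|\le1$. Write $R^a_{jl}$ and $\omega^a_j$ for the quantities of Step 3 formed from the $a$th coordinates. With $N=73Qnd$, define
$$\rho_s(y,h_j,h_l)=\frac1N\sum_{a,q}\Big(n^{-2}+\min(1,s|x_{j,a}-x_{l,a}|)\,R^a_{jl}\Big)\,\Phi^s_{a,q}\big(y,z_{a,q}(x_{j,a},x)\big).$$
The right side depends only on $(y,h_j,h_l)$. Since $0\le R^a_{jl}\le3/2$, the cutoff makes it continuous on $\mathcal Y$, and $\|\rho_s\|\le1$.

Fix $x$, and let $s$ be so large that $x$ is $s$-separated. The cutoff then equals $1$ whenever $x_{j,a}\ne x_{l,a}$. Hence
$$T\rho_s(y,x)=\frac1N\sum_{(a,t,q)}W(a,t)\,\Phi^s_{a,q}(y,z_{a,q}(t,x)),\qquad W(a,t)=\sum_{j:\,x_{j,a}=t}\omega^a_j .$$
Let $W_+$ be the total weight of the triples satisfying (6), and let $W_-$ be that of the others. Lemmas 4.1 and 4.2 give
$$Q\kappa(x)/4\le W_++W_-\le N,\qquad W_-\le73\kappa(x).$$
Therefore $W_+-W_-\ge(585/4-146)\kappa(x)\ge1/4$, and
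$$|f(y,x)-T\rho_s(y,x)|\le1-\frac{W_+}N+\frac{W_-}N+\frac1s\le1-\frac1{4N}+\frac1s .$$
Thus $\limsup_s|f-T\rho_s|\le1-\frac1{4N}$ at every point of $\mathcal X$.

The threshold for $s$ depends on $x$, so this estimate is not uniform. However, the functions $f-T\rho_s$ are uniformly bounded. For every signed Borel measure $\mu$ on $\mathcal X$, Fatou's lemma gives
$$\Big|\int f\,d\mu\Big|\le\|T^*\mu\|+\limsup_s\int|f-T\rho_s|\,d|\mu|\le\|T^*\mu\|+\Big(1-\frac1{4N}\Big)\|\mu\|.$$
Taking the supremum over $f$, we obtain $\|\mu\|\le4N\|T^*\mu\|$. An operator between Banach spaces whose adjoint is bounded below is onto (Rudin, 1991, Theorem 4.13). This proves (5), and the Tietze theorem extends $\rho$ from $\mathcal Y$ to the ambient space.

Finally, suppose that part 1 holds for some $\phi$. On the diagonal it reads $f(\xi,\dots,\xi)=n^2\rho(n\phi(\xi,\xi),n\phi(\xi,\xi))$. So $\xi\mapsto\phi(\xi,\xi)$ is injective on $I^d$, and $c\ge d$ by invariance of domain. ∎

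*Proof of Corollary 2.2.* We use Kolmogorov's theorem in the form of Lorentz (1962): every continuous function on a cube in $\mathbb R^k$ is
$$\sum_{q=1}^{2k+1}\Theta\Big(\sum_{r=1}^k\chi_{qr}(t_r)\Big),$$
where all functions are continuous and only $\Theta$ depends on the target.

Apply this to the $c$ components of $\phi$, with $k=2d$. We obtain two hidden layers indexed by pairs $(j,m)$, with $2d(4d+1)$ and $c(4d+1)$ channels. Apply it again to $\rho$, with $k\le2c+d$. We obtain two hidden layers indexed by $(j,l)$ or $(i,j,l)$, with $k(2k+1)$ and $2k+1$ channels. In the equivariant case, $x_i$ is read from $h_i$. The maps between layers only mix channels, sum over indices and copy along indices, so they are linear and equivariant. ∎

**Remark 4.1.** The interaction of two points in $\phi$ is essential. Suppose instead that $h_j=(x_j,\sum_m\phi(x_m))$, where $\phi$ has fewer than $d\lfloor n/3\rfloor$ components. Confine the $n$ points to disjoint balls, and select three disjoint groups of $\lfloor n/3\rfloor$ points. By invariance of domain, each group has two different positions with the same $\phi$-sum. This gives eight configurations in different orbits. Each term $\rho(h_j,h_l)$ ignores the choice made in some group, so its alternating sum over the eight configurations is zero. Hence part 1 of Theorem 2.2 fails.

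## 5 Conclusion

Weight sharing applies to exact representation as well as to approximation. Kolmogorov's $2n+1$ summands can be arranged as two permutation actions and a fixed point. For the symmetric group, sums over pairs bound the number of univariate functions independently of $n$. As in the classical theorem, these are existence results, and they give no smoothness or efficient method of learning.

Two questions remain open. We do not know which $G$-sets index Kolmogorov–Arnold layers when they are not of the form $Y\sqcup Y\sqcup\{0\}$. We also do not know whether a single sum over $j$ can replace the double sum in Theorem 2.2.

## Appendix A. Proof of Lemma 3.1

Choose orthonormal coordinates $x_1,\dots,x_D$ on $V$, and a representative $r$ of each $G$-orbit in $X$. Let $\mathcal P$ be the vector space of families $P=(P_{r,m})$, $m\in[D]$, of polynomials on $V$ of degree at most $|X|$.

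To $(y,x)\in X\times K$ we attach the finite list of numbers
$$P_{r,m}(gx),\qquad m\in[D],\quad g\in G,\quad gy=r,$$
where $r$ represents the orbit of $y$. Say that $(y,x)$ is *cut* if one of these numbers is an integer.

We claim that for almost every $P$, there is no $x$ for which all $(y,x)$ are cut. Suppose that $x$ is such a point, with stabilizer $H$, and put $k=\dim V^H$. By (1), we can choose $y_0,\dots,y_k\in X$ in different $H$-orbits. We obtain equations
$$P_{r_i,m_i}(g_ix)=b_i\in\mathbb Z,\qquad g_iy_i=r_i\qquad(0\le i\le k).\tag{7}$$
The pairs $(r_i,g_ix)$ are distinct. Indeed, if the $i$th and $j$th agreed, then $g_j^{-1}g_i$ would lie in $H$ and send $y_i$ to $y_j$. Since $k+1\le|X|$, polynomial interpolation shows that the equations (7) are independent linear conditions on $P$.

Fix $H$ and the data $y_i,g_i,m_i,b_i$. The vectors with stabilizer exactly $H$ form an open subset of $V^H$. As $x$ ranges over this set, the solutions $(x,P)$ of (7) form a smooth manifold of dimension
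$$k+\dim\mathcal P-(k+1)<\dim\mathcal P.$$
Its projection to $\mathcal P$ has measure zero. There are only countably many choices of data, so the claim follows.

Choose such a $P$ with $|P_{r,m}(x)-Lx_m|<1$ on $K$, where $L>3\sqrt D/\varepsilon$. By compactness there is $\delta>0$ such that, for every $x\in K$, the list of some $(y,x)$ stays at distance at least $\delta$ from $\mathbb Z$.

Partition the compact set of all such pairs according to $y$ and the integer parts of the list, indexed by $(g,m)$. The classes are compact and finite in number, and each has diameter at most $3\sqrt D/L<\varepsilon$. The group permutes them, because the list of $(g'y,g'x)$ is that of $(y,x)$ reindexed by $g\mapsto gg'$. Their images in $Z$ are therefore equal or disjoint, and the distinct images are the required cells. ∎

## Appendix B. Proof of Lemma 4.1

Write $\lambda=(a,q)$. A *grid* is a finite subset of $(0,1)$, and its *intervals* are the components of its complement in $I$. An *$\varepsilon$-system* consists of a grid $A_\lambda$ for each $\lambda$, together with a grid $B_{\lambda,J}$ for each interval $J$ of $A_\lambda$. We require all these grids to be pairwise disjoint, and all their intervals to be shorter than $\varepsilon$. Such systems exist for every $\varepsilon$. As part of the system, fix $\delta>0$ so that distinct grid points are more than $2\delta$ apart.

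Call $(t,\xi)\in I\times I^d$ *$\lambda$-regular* if $t$ is at distance at least $\delta$ from $A_\lambda$, and every coordinate of $\xi$ is at distance at least $\delta$ from $B_{\lambda,J}$, where $t\in J$. The $\lambda$-regular points form finitely many disjoint closed boxes with sides shorter than $\varepsilon$.

Call $(t,x)$ *$\lambda$-regular* if all $(t,x_m)$ are. Its *type* is the multiset of the $n$ boxes containing these points. The pairs of a given type $\tau$ form a compact set $E_{\lambda,\tau}$. Any two configurations of the same type differ by less than $\varepsilon$ in each coordinate, after a permutation.

Say that $\psi=(\psi_\lambda)$ *separates* the system if, for each $\lambda$, the compact sets $z_\lambda(E_{\lambda,\tau})$ are pairwise disjoint. This is an open condition on $\psi$.

For every $\varepsilon$, the families which separate some $\varepsilon$-system are also dense. To see this, take a system so fine that each $\psi_\lambda$ oscillates little on its boxes. By the Tietze theorem, a small perturbation makes $\psi_\lambda$ constant on each box, with constants linearly independent over $\mathbb Q$. Then $z_\lambda$ takes different constant values on different types. By the Baire category theorem, we can fix one $\psi$ which separates $\varepsilon$-systems for arbitrarily small $\varepsilon$.

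Given $f$ and $s$, choose such a system with $\varepsilon\le1/s$, so fine that changing the coordinates of $x$ by less than $\varepsilon$ changes $f(y,x)$ by at most $1/s$. For each $\lambda$, choose a configuration $x^\tau$ of each type. Choose also continuous functions $\chi_\tau\colon\mathbb R\to[0,1]$ with disjoint supports and $\chi_\tau=1$ on $z_\lambda(E_{\lambda,\tau})$. Put
$$\Phi^s_\lambda(y,z)=\sum_\tau\chi_\tau(z)f(y,x^\tau).$$
Then $|\Phi^s_\lambda|\le1$, and (6) holds whenever $(t,x)$ is $\lambda$-regular.

It remains to count the irregular triples $(a,t,q)$ for an $s$-separated $x$. We assign to each of them a value of $x$, called its *witness*.

- If $t$ is closer than $\delta$ to $A_\lambda$, the witness is $(a,t)$.
- Otherwise $t$ lies in an interval $J$ of $A_\lambda$, and some value of $x$ is closer than $\delta$ to $B_{\lambda,J}$. We choose such a value as the witness.

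A witness is closer than $\delta$ to only one grid point, and this point belongs to only one grid. So the witness determines $\lambda$ and which case occurred. In the first case it also determines $t$. In the second it determines $J$, which contains at most one value in coordinate $a$ because $x$ is $s$-separated. The assignment is therefore injective, and there are at most $\kappa(x)$ irregular triples. ∎

## Appendix C. Proof of Lemma 4.2

For $0<\alpha\le1$, put $L_\alpha(t)=(1+t)_+^\alpha-t_+^\alpha$. This function vanishes on $(-\infty,-1]$, increases to $1$ on $[-1,0]$, and is nonnegative and nonincreasing on $[0,\infty)$. For either sign of $u_l-u_j$, the definitions give
$$M^p_{jl}=\sum_mL_{\alpha_p}\Big(\frac{u_j-u_m}{u_l-u_j}\Big).\tag{8}$$
The term $m=j$ shows that $M^p_{jl}\ge1$.

**Proof of part 1.** This holds for any exponents. Fix $j$ and $p$, and omit $p$ from the notation. Put $\sigma=2^{-1/\alpha}\le1/2$, so that $L_\alpha\ge1/2$ on $[-1+\sigma,\sigma]$. Let $m_j$ be the multiplicity of $u_j$ in $u$, and put
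$$N(r)=\#\{m:0\le u_m-u_j\le r\}.$$

Suppose that $g=u_l-u_j>0$. By (8), each entry in $[u_j,u_j+(1-\sigma)g]$ contributes at least $1/2$ to $M_{jl}$. Each entry within $\sigma g$ of $u_l$ contributes at least $1/2$ to $M_{lj}$. Hence
$$M_{jl}\ge\tfrac12N((1-\sigma)g),\qquad M_{jl}+M_{lj}\ge\tfrac12N((1+\sigma)g).$$

Put $N_i=N((1+\sigma)^i)$ for $i\in\mathbb Z$. There are $N_{i+1}-N_i$ indices $l$ with $(1+\sigma)^i<g\le(1+\sigma)^{i+1}$. Since $1-\sigma\ge(1+\sigma)^{-2}$, we obtain
$$\sum_{l:\,u_l>u_j}\frac1{M_{jl}(M_{jl}+M_{lj})}
\le4\sum_{i}\frac{N_{i+1}-N_i}{N_{i-2}N_{i+1}}
\le4\sum_i\Big(\frac1{N_{i-2}}-\frac1{N_{i+1}}\Big)\le\frac{12}{m_j}.$$
The last sum telescopes, and $N_i=m_j$ for all sufficiently negative $i$. The same bound holds for $u_l<u_j$. Summing over both sides and the three exponents gives $\omega_j\le1/n+72/m_j\le73/m_j$, which proves part 1.

**Choice of the exponents.** Put $\tau_1=1$. For $p=1,2,3$ in turn, choose $\alpha_p\in(0,1]$ and then $\varepsilon_p>0$ so that
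$$L_{\alpha_p}(\tau_p/2)\le\frac1n,\qquad \varepsilon_p\le\frac{\tau_p}4,\qquad \varepsilon_p^{\alpha_p}\le\frac1n,$$
and put $\tau_{p+1}=\varepsilon_p/n$. The first choice is possible because $L_\alpha(t)\to0$ as $\alpha\to0$, for each $t>0$.

**Proof of part 2.** Adding the terms for $(j,l)$ and $(l,j)$ gives
$$\sum_j\omega_j=1+\sum_{p=1}^3\ \sum_{u_j<u_l}\frac1{M^p_{jl}M^p_{lj}}.\tag{9}$$
A *gap* is an open interval between consecutive distinct entries of $u$, so there are $k-1$ gaps. For a gap $\Delta$, call $(\Delta,p)$ *clear* if the distance from $\Delta$ to an entry never lies in $(\varepsilon_p|\Delta|,\tau_p|\Delta|)$.

We first show that at least $k-1$ of the $3(k-1)$ pairs are clear. Suppose that an entry to the right of $\Delta$ violates the condition. Let $\Delta'$ be a longest gap between $\Delta$ and this entry. Then
$$\tau_{p+1}|\Delta|<|\Delta'|<\tau_p|\Delta|\le|\Delta|.$$
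Thus $\Delta$ is the nearest gap to the left of $\Delta'$ which is strictly longer than $\Delta'$. So $\Delta'$ determines $\Delta$, and the ratio of their lengths determines $p$. Hence at most $k-1$ pairs fail on the right. By symmetry, at most $k-1$ fail on the left, and at least $k-1$ are clear.

Now let $(\Delta,p)$ be clear. Let $S_-$ and $S_+$ be the sets of indices of entries within $\varepsilon_p|\Delta|$ of $\Delta$, on its left and on its right. For $j\in S_-$ and $l\in S_+$, we have $|\Delta|\le u_l-u_j\le(1+2\varepsilon_p)|\Delta|$. We bound the terms of (8) as follows.

- An index in $S_-$ contributes at most $1$.
- An index in $S_+$ contributes at most $\varepsilon_p^{\alpha_p}\le1/n$.
- An entry farther to the right contributes $0$.
- For an entry farther to the left, the argument of $L_{\alpha_p}$ is at least $(\tau_p-\varepsilon_p)/(1+2\varepsilon_p)\ge\tau_p/2$. It therefore contributes at most $1/n$.

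Hence $M^p_{jl}\le|S_-|+1\le2|S_-|$, and likewise $M^p_{lj}\le2|S_+|$. The pairs in $S_-\times S_+$ together contribute at least $1/4$ to (9).

For fixed $p$, different gaps use different pairs $(j,l)$, since $\Delta$ is the unique longest gap between $u_j$ and $u_l$. We conclude that
$$\sum_j\omega_j\ge1+\frac{k-1}4\ge\frac k4.\qquad∎$$
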